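# A SHORT PROOF OF THE UTILITY AND BACKLOG BOUNDS FOR QUEUE-AWARE BANDIT SCHEDULING IN SPECULATIVE DECODING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Speculative Decoding Pipeline Scheduling (SDPS) shares one verifier among edge nodes whose token yields are unknown. Its main guarantee bounds the utility loss and the average backlog over a finite horizon. The existing proof carries estimation errors through the queueing analysis, which requires a queue-weighted charge for failed confidence intervals. We prove the guarantee from two short, independent lemmas. The first expands one square per window and uses no concentration. The second bounds the estimation error and involves no queues. Beyond elementary inequalities, the only outside result needed is Hoeffding's lemma. The conclusion is also slightly stronger: the failure charge disappears, the backlog bound has no learning term, and the exploration parameter may be any $\beta\ge2$ rather than $\beta>3$.

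## 1 INTRODUCTION

In cloud-edge speculative decoding, edge nodes draft blocks of tokens and queue them at a central verifier. Anonymous (2027) introduced SDPS to decide which queues to serve. It takes urgent blocks first and ranks the others by backlog, waiting time, and an upper confidence bound (UCB) on yield. Theorem 1 of that paper gives an $O(1/V)+\widetilde O(\sqrt{NK_{\max}/H})$ utility loss and an $O(1+V)$ backlog.

The original proof replaces UCB indices by true means in each round, before summing the Lyapunov drift. This order creates three difficulties. First, *the per-round comparison holds only on a good event*. Second, *a failure is charged the entire backlog*, which may grow linearly, so a time-weighted series of failure probabilities must converge. Third, *confidence radii enter the drift inequality* and must be carried through every window and into the backlog bound.

All three difficulties disappear if the indices stay in place until the drift has been summed. SDPS maximizes its own score on every sample path, however inaccurate that score is. We therefore split the utility loss into a loss measured by the indices and an estimation error, as Liu et al. (2021) do for constrained linear bandits. This leads to the following results.

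- **A drift lemma without learning.** One pathwise inequality, averaged and summed over windows, controls both the index loss and the backlog.
- **A learning lemma without queues.** A failed confidence interval costs at most one, and the total cost of failures fits within the original square-root term.
- **The full theorem.** Adding the two bounds gives the utility guarantee, and the first alone gives the backlog guarantee. No assumption is added and no constant is enlarged.

## 2 Related Work

**Analysis of SDPS.** The model, algorithm, reference, and assumptions are due to Anonymous (2027), whose Appendices A and B contain the only earlier proof of the theorem that we know. From it we retain the cancellation of critical heads, the bound on the waiting term, and the crude estimates for incomplete windows. Each is proved again here.

**Lyapunov drift with bandit learning.** The closest argument is that of Liu et al. (2021, Section 4.1), who separate regret into a drift term in the estimated rewards and reward-mismatch terms. Adding and subtracting an index in this way is standard (Russo & Van Roy, 2014). Li et al. (2019), building on work later published as Hsu et al. (2022), combine clipped UCB with virtual queues, and their stability bound already has no learning term. Liu et al. and Li et al. assume i.i.d. contexts or availability, so their theorems do not cover the decision-dependent arrivals and windowed load condition of SDPS. Sample-path drift over windows appears in Neely (2010) and Liang & Modiano (2017). The union bound over sample counts follows Auer et al. (2002), and summing radii by Cauchy–Schwarz is routine.

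More recently, Steiger & Li (2026) study UCB scheduling with head-of-line ages, and Wijewardena et al. (2026) study unknown Markovian service. In the latter work the indices *multiply* the queue lengths, so queue-weighted estimation errors arise naturally. In SDPS the indices are *added* to the queue lengths. Our contribution is to use this structure and the known techniques above to remove most of the original argument.

## 3 System Model and Problem Formulation

**Queues and Dispatch.** There are $N$ nodes and $K=K_{\max}$ verification channels. At the start of round $t\ge1$, node $n$ holds $Q_n(t)$ blocks, with $Q(1)$ a fixed vector of nonnegative integers. From the ready set $\mathcal A_t=\{n:Q_n(t)>0\}$, the scheduler selects a set $S(t)$ of size $K_t=\min\{K,|\mathcal A_t|\}$. We identify sets with their indicator vectors.

The model has three structural properties. *(P1)* The uploads in a round satisfy $0\le A_n(t)\le A_{\max}$; they may depend on the scheduler's decisions. *(P2)* Each admission removes one block. *(P3)* A nonempty queue exposes only its head, which stays exposed until served. Since empty queues are never selected,

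$$Q(t+1)=Q(t)+A(t)-S(t).\tag{1}$$

**Waiting Times and Rewards.** Let $D_n(t)\ge0$ be the time for which the head of queue $n$ has been exposed. Given thresholds $0<D_{\rm crit}<D_{\rm ref}$, this head is *critical* if $D_n(t)\ge D_{\rm crit}$ and *ordinary* otherwise. Serving node $n$ reveals a reward $X_n(t)\in[0,1]$ with unknown mean $\mu_n\in[0,1]$, and the round earns $U(t)=\sum_{n\in S(t)}X_n(t)$. The history $\mathcal F_t$ contains the current state and all earlier observations.

## 4 SDPS Algorithm

**Optimistic Yield Estimation.** Write $H_n(t)=\sum_{s<t}S_n(s)$, and let $\widehat\mu_n(t)$ average the rewards observed from node $n$ before round $t$. If $H_n(t)=0$, set $\widehat\mu_n(t)=0$ and $w_n(t)=1$. Otherwise the index is

$$w_n(t)=\min\{\widehat\mu_n(t)+r_n(t),\,1\},\qquad r_n(t)=\sqrt{\frac{\beta\log(t+1)}{2H_n(t)}}.\tag{2}$$

**Critical-First Admission.** The $K_t$ slots go first to critical heads, longest wait first. Any remaining slots go to the ordinary heads with the largest scores

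$$p_n(t)=c\,Q_n(t)+\alpha_W\frac{D_n(t)}{D_{\rm ref}}+Vw_n(t),\tag{3}$$

where $c=\alpha_Q/Q_{\rm ref}$, $\alpha_W$, and $V$ are positive. Ties are broken by node index, so $S(t)$ is $\mathcal F_t$-measurable.

## 5 Theoretical Analysis

**Statewise Reference and Analytical Conditions.** Let $S^\star(t)$ be the set that the same rule would choose in SDPS's current state if $w(t)$ were replaced by $\mu$. Put

$$U^\star_{H,V}=\frac1H\sum_{t=1}^H\mathbb E\langle\mu,S^\star(t)\rangle,\qquad q(t)=\sum_{n=1}^NQ_n(t).$$

The two assumptions are those of Anonymous (2027).

**Assumption 1** (Conditionally unbiased rewards). *For all $n$ and $t$, $\mathbb E[X_n(t)\mid\mathcal F_t]=\mu_n$ on $\{n\in S(t)\}$.*

**Assumption 2** (Weighted-drift certificate). *There are an integer $W\ge1$ and real constants $\epsilon>0$ and $B_{\rm win}$ such that, for all $t$, the vector $Z(t)=\sum_{s=t}^{t+W-1}(A(s)-S^\star(s))$ satisfies*

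$$\mathbb E\big[\langle Q(t),Z(t)\rangle\mid\mathcal F_t\big]\le B_{\rm win}-W\epsilon\,q(t).$$

**Throughput Utility and Backlog Bounds.** Let $L(t)=\frac c2\|Q(t)\|_2^2$. We keep the original constants $C_\beta=3\sqrt{2\beta}$, $B_0=N(A_{\max}^2+1)/2$, $B_W=NW^2(A_{\max}+1)^2$, and

$$B=c\Big(B_0+\frac{B_{\rm win}+B_W}{W}\Big)+\alpha_WK.\tag{4}$$

**Theorem 1** (Finite-horizon utility and backlog). *Let $V>0$ and $\beta\ge2$, and suppose that (P1)–(P3) and Assumptions 1–2 hold. Then for all $H\ge1$,*

$$U^\star_{H,V}-\frac1H\sum_{t=1}^H\mathbb E[U(t)]\le\frac BV+C_\beta\sqrt{\frac{NK\log(H+1)}{H}}+\frac{WK}{H}+\frac{L(1)}{VH}.\tag{5}$$

*If $W$ divides $H$, then*

$$\frac1H\sum_{t=1}^H\mathbb E[q(t)]\le\frac{B+VK}{c\epsilon}+NWA_{\max}+\frac{L(1)}{c\epsilon H}.\tag{6}$$

*For any other $H$, (6) holds with $NWA_{\max}+NW\max_nQ_n(1)/H$ added to its right side.*

The original theorem requires $\beta>3$. Its right sides are those of (5) and (6) plus, respectively,

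$$\frac{E_{\rm bad}(V)}{VH}\qquad\text{and}\qquad\frac{C_\beta V}{c\epsilon}\sqrt{\frac{NK\log(H+1)}H}+\frac{E_{\rm bad}(V)}{c\epsilon H},$$

where $0\le E_{\rm bad}(V)\le a_E+b_EV$. These terms are nonnegative, so Theorem 1 implies the original statement in full, and one may take $E_{\rm bad}\equiv0$. Appendix A proves (5), and Appendix B proves the backlog bounds.

## 6 Conclusion

Service in SDPS removes one block whatever its yield, so the queues can be analyzed using only the boundedness of the indices. Estimation accuracy is needed once, after the drift has been summed. Taken in this order, the utility and backlog theorem follows from one expansion of a square and one UCB estimate.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified or independently refereed.

## REPRODUCIBILITY STATEMENT

Sections 3–5 give all definitions and hypotheses, and Appendices A and B give the complete proof. No lemma of Anonymous (2027) is assumed.

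## APPENDIX

## A PROOF OF THE UTILITY BOUND (5) IN THEOREM 1

### A.1 Setting and Notation

Let $\delta(t)=S^\star(t)-S(t)$, let $g(t)=\langle w(t),\delta(t)\rangle$ be the *index loss*, and put $a=A_{\max}+1$. Both selections have at most $K$ elements, and $w(t)\in[0,1]^N$. Together with (1), this gives

$$|\delta_n(t)|\le1,\qquad\|\delta(t)\|_1\le2K,\qquad|g(t)|\le K,\qquad|Q_n(s)-Q_n(t)|\le a|s-t|.\tag{A.1}$$

In particular, all expectations below are finite.

**Roadmap.** Assumption 1 gives $\mathbb E[U(t)]=\mathbb E\langle\mu,S(t)\rangle$, so

$$HU^\star_{H,V}-\sum_{t=1}^H\mathbb E[U(t)]=\sum_{t=1}^H\mathbb E[g(t)]+\sum_{t=1}^H\mathbb E\langle\mu-w(t),\delta(t)\rangle.\tag{A.2}$$

Step 1 bounds the first sum on the right, Step 2 bounds the second, and Step 3 adds them.

### A.2 Step 1: Drift Without Learning

**Lemma 1** (Window drift). *Under Assumption 2, for every integer $m\ge0$,*

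$$V\sum_{t=1}^{mW}\mathbb E[g(t)]+c\epsilon W\sum_{k=0}^{m-1}\mathbb E[q(kW+1)]\le mWB+L(1).$$

*Proof.* In any round $s$, the two selections contain the same critical heads and equally many ordinary heads, and SDPS takes the ordinary heads of highest score. Hence $\sum_n p_n(s)\delta_n(s)\le0$, where only ordinary heads contribute. Their waiting terms in (3) lie in $[0,\alpha_W]$, so

$$c\langle Q(s),\delta(s)\rangle+Vg(s)\le\alpha_WK.\tag{A.3}$$

Fix $t$, and let $s$ range over $t,\dots,t+W-1$. By (1), the increment $Y=Q(t+W)-Q(t)$ equals $Z(t)+\sum_s\delta(s)$. Expanding $\|Q(t)+Y\|_2^2$ gives

$$\begin{aligned}L(t+W)-L(t)={}&c\langle Q(t),Z(t)\rangle+c\sum_s\langle Q(s),\delta(s)\rangle\\&+c\sum_s\langle Q(t)-Q(s),\delta(s)\rangle+\frac c2\|Y\|_2^2.\end{aligned}$$

By (A.1), the second line is at most $cNaW^2/2+cNa^2W^2/2\le cB_W$. Applying (A.3) to the first line, we obtain on every sample path

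$$L(t+W)-L(t)+V\sum_sg(s)\le c\langle Q(t),Z(t)\rangle+cB_W+W\alpha_WK.$$

By Assumption 2 and (4), the right side has expectation at most $WB-c\epsilon W\,\mathbb E[q(t)]$. Sum over $t=kW+1$ for $0\le k<m$. The increments of $L$ telescope, and $L(mW+1)\ge0$. □

### A.3 Step 2: Learning Without Queues

We use Hoeffding's lemma (Hoeffding, 1963) in conditional form: if $X\in[0,1]$ and $\mathbb E[X\mid\mathcal F]=\nu$, then $\mathbb E[e^{\lambda(X-\nu)}\mid\mathcal F]\le e^{\lambda^2/8}$ for every real $\lambda$.

**Lemma 2** (Estimation error). *Let $\beta\ge2$, $H\ge1$, and $\ell=\beta\log(H+1)$. Under Assumption 1,*

$$\sum_{t=1}^H\mathbb E\langle\mu-w(t),\delta(t)\rangle\le3\sqrt{2\ell NKH}.$$

*Proof.* Call a pair $(n,t)$ with $t\le H$ a *miss* if $H_n(t)\ge1$ and $|\widehat\mu_n(t)-\mu_n|>r_n(t)$. We bound the terms $(\mu_n-w_n(t))\delta_n(t)$ in two groups.

*(i) Pairs that are not misses.* By (2) and $\ell\ge1$, such a pair satisfies

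$$0\le w_n(t)-\mu_n\le\sqrt{2\ell/\max\{H_n(t),1\}}.$$

Since $-\delta_n(t)\le S_n(t)$, its term is at most $S_n(t)$ times this square root. A node admitted $m_n\ge1$ times in the first $H$ rounds therefore contributes at most

$$\sqrt{2\ell}\,\Big(1+\sum_{h=1}^{m_n-1}h^{-1/2}\Big)\le\sqrt{2\ell}\,\Big(2+\int_1^{m_n}x^{-1/2}\,dx\Big)=2\sqrt{2\ell m_n},$$

and a node never admitted contributes at most zero. As $\sum_nm_n\le KH$, Cauchy–Schwarz bounds the total by $2\sqrt{2\ell NKH}$.

*(ii) Misses.* By Hoeffding's lemma, $\exp\{S_n(s)[\lambda(X_n(s)-\mu_n)-\lambda^2/8]\}$ has conditional mean at most one given $\mathcal F_s$. (It equals one when $S_n(s)=0$.) Multiplying over $s<t$ and conditioning successively gives

$$\mathbb E\exp\big\{H_n(t)\big[\lambda(\widehat\mu_n(t)-\mu_n)-\lambda^2/8\big]\big\}\le1.$$

Fix $1\le h<t$, put $r=\sqrt{\beta\log(t+1)/(2h)}$, and take $\lambda=\pm4r$. On the event $\{H_n(t)=h,\ \pm(\widehat\mu_n(t)-\mu_n)>r\}$, the exponent exceeds $2hr^2=\beta\log(t+1)$. By Markov's inequality, this event has probability at most $(t+1)^{-\beta}$.

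Summing over $h$ and both signs shows that $(n,t)$ is a miss with probability at most $2t(t+1)^{-\beta}\le2/(t+1)$. The expected number of misses is thus at most $2N\log(H+1)\le N\ell$.

Each miss contributes at most $|\delta_n(t)|\le1$, and by (A.1) all misses together contribute at most $2KH$. Their expected contribution is therefore at most $\min\{N\ell,2KH\}\le\sqrt{2\ell NKH}$. Adding (i) and (ii) proves the lemma. □

### A.4 Step 3: Conclusion

Round $H$ to a multiple $M$ of $W$, downward if $B\ge0$ and upward otherwise, so that $|M-H|<W$ and $MB\le HB$. Lemma 1, with $q\ge0$ and $|g|\le K$, gives

$$\sum_{t=1}^H\mathbb E[g(t)]\le\sum_{t=1}^M\mathbb E[g(t)]+WK\le\frac{HB+L(1)}V+WK.$$

Insert this bound and Lemma 2 into (A.2), and divide by $H$. Since $3\sqrt{2\ell}=C_\beta\sqrt{\log(H+1)}$, the result is (5). ■

## B PROOF OF THE BACKLOG BOUND (6) IN THEOREM 1

Lemma 1 and $g\ge-K$ give, for every $m\ge0$,

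$$W\sum_{k=0}^{m-1}\mathbb E[q(kW+1)]\le\frac{mW(B+VK)+L(1)}{c\epsilon}.$$

The left side is nonnegative for all $m$, so $B+VK\ge0$. Now take $m=\lfloor H/W\rfloor$. Within a window, $q$ exceeds its starting value by at most $NWA_{\max}$. Hence

$$\sum_{t=1}^{mW}\mathbb E[q(t)]\le\frac{H(B+VK)+L(1)}{c\epsilon}+HNWA_{\max}.$$

If $H=mW$, dividing by $H$ gives (6). Otherwise fewer than $W$ rounds remain, and in each of them $q(t)\le N(\max_nQ_n(1)+HA_{\max})$. After division by $H$, these rounds add at most $NWA_{\max}+NW\max_nQ_n(1)/H$. ■

## C DISCUSSION OF THE PROOF AND THE ASSUMPTIONS

### C.1 What has been removed.

Table 1 lists the parts of the original argument that are no longer needed.

Table 1: Components of the proof in Anonymous (2027), by that paper's appendix sections, and their replacements.

| Original component | Replacement |
|---|---|
| Filtration indexed by admission times (A.1) | Conditioning on $\mathcal F_t$ |
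| One-step drift lemma, followed by conversion to windows (A.2, A.10) | One square expanded over a window |
| Chain of score comparisons on a good event (A.5–A.8) | Inequality (A.3), valid on every path |
| Queue-weighted failure charge, its summability, and its dependence on $V$ (A.9) | A cost of at most one per miss |
| Confidence radii in the telescoping and backlog arguments (A.10, B) | Not needed |

### C.2 Where each assumption is used.

Lemma 1 and Appendix B use no property of the index other than $w(t)\in[0,1]^N$, and they do not use Assumption 1. The backlog bounds therefore also hold for greedy and clipped sliding-window indices, even with nonstationary rewards, provided Assumption 2 holds for a critical-first, non-idling reference along the trajectory of that variant. Lemma 2 uses neither the queue dynamics nor Assumption 2.

As in the original theorem, the reference is evaluated in the states that SDPS visits. Inequality (5) is thus a statewise comparison and makes no claim about a competing scheduler that generates its own trajectory.
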